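# A short proof of the KWIK linear regression bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Walsh, Szita, Diuk and Littman on online linear regression in the KWIK (Knows What It Knows) framework. The original argument sorts the timesteps into infinitely many confidence levels, counts each level, sums a series and solves for an auxiliary failure probability. We replace these steps with one union bound, whose weights come from the trace inequality that already counts the abstentions. We obtain the same threshold and the same bound, with explicit constants. As an application, we save a factor of $1/\epsilon^2$ in the noise term by changing the algorithm's test. Like the original proof, ours takes the input sequence to be arbitrary but fixed, and we show that the theorem is false otherwise.

## 1 Introduction

A least-squares prediction at one fixed input is easy to certify, since its error is a bias plus a weighted sum of noise terms. Certifying every prediction that a learner will ever make is harder. The usual device of allowing failure probability $\delta/(t(t+1))$ at time $t$ puts $\log t$ into the confidence test. The resulting bound on the number of abstentions then grows with the length of the run.

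The KWIK framework [8] asks for a bound with no such growth. Walsh, Szita, Diuk and Littman [10] proved one for a regularized least-squares learner, KWIK-LR. They use the trace of the inverse Gram matrix to count the timesteps whose uncertainty exceeds a given level. To control the total probability of error, they apply this count along an infinite sequence of levels.

Our main contribution is a proof that needs no levels. The trace argument shows that the squared uncertainties have sum at most $2n$ in dimension $n$. After rescaling, *they can serve as the failure probabilities of the individual timesteps*. The only probabilistic result we quote is Azuma's inequality. The proof is complete in Section 2. Sections 3 and 4 give an application and examine the hypotheses.

## 2 KWIK Linear Regression

A KWIK learner answers each input with a prediction or with $\perp$ ("I don't know"). With probability at least $1-\delta$, all of its predictions must be accurate to within $\epsilon$. Its number of $\perp$s must be polynomially bounded, however long it runs.

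We use the notation of [10]. The target is $f(\vec x)=\vec x^T\theta^*$, where $\theta^*\in\mathbb R^n$ and $\|\theta^*\|\le M$. The inputs $\vec x_1,\vec x_2,\ldots\in\mathbb R^n$ form an arbitrary fixed sequence, finite or infinite, with $\|\vec x_t\|\le1$. The observations are $z_t=f(\vec x_t)+\eta_t$, where $E(\eta_t\mid\eta_1,\ldots,\eta_{t-1})=0$ and $|\eta_t|\le S$. Random inputs that are independent of the noise are covered by conditioning on them. Logarithms are natural.

Azuma's inequality [2] states that, for constants $\lambda_1,\ldots,\lambda_k$ with $\sum_i\lambda_i^2\le v$ and for $0<p\le 1$,

$$\Pr\Big(\Big|\sum_i\lambda_i\eta_i\Big|>S\sqrt{2v\log(2/p)}\Big)\le p. \tag{1}$$

We use no other property of the noise. Since (1) also holds for independent centered Gaussian noise of variance at most $S^2$, the Gaussian case mentioned in [10] is covered too.

### 2.1 The KWIK-LR Algorithm

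**Algorithm 1** KWIK-LR [10]

> **input:** $\alpha_0$
>
> **initialize:** $Q_1:=I$, $\vec w_1:=\vec 0$
>
> **for** $t=1,2,\ldots$
>
> 1. observe $\vec x_t$ and set $\vec u_t:=Q_t\vec x_t$
> 2. **if** $\|\vec u_t\|<\alpha_0$ **then** predict $\widehat y_t:=\vec u_t^T\vec w_t$ **else** output $\perp$
> 3. observe $z_t$
> 4. $Q_{t+1}:=Q_t-\dfrac{\vec u_t\vec u_t^T}{1+\vec x_t^T\vec u_t}$, $\quad\vec w_{t+1}:=\vec w_t+z_t\vec x_t$

The matrix update is the Sherman–Morrison formula, so

$$Q_t^{-1}=I+\sum_{i<t}\vec x_i\vec x_i^T. \tag{2}$$

To check the induction step, note that $(Q_t^{-1}+\vec x_t\vec x_t^T)\vec u_t=(1+\vec x_t^T\vec u_t)\vec x_t$. Hence $(Q_t^{-1}+\vec x_t\vec x_t^T)Q_{t+1}=I+\vec x_t\vec u_t^T-\vec x_t\vec u_t^T=I$.

By (2), we have $0\prec Q_t\preceq I$ and $\vec w_t=(Q_t^{-1}-I)\theta^*+\sum_{i<t}\eta_i\vec x_i$. The error of the estimate at time $t$ is therefore

$$\Delta_t:=\vec u_t^T\vec w_t-f(\vec x_t)=\sum_{i<t}(\vec u_t^T\vec x_i)\,\eta_i-\vec u_t^T\theta^*. \tag{3}$$

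Fix any $c\in(0,1/2]$ small enough that $4c+2c\log(2/c)\le 1/(8S^2)$. This constant depends only on $S$. For $S=1$, one may take $c=1/125$.

**Theorem 2.1 (Walsh et al. [10])** *Let $\epsilon>0$, $0<\delta\le1$ and $L:=\max\{1,\log\frac{n}{\delta\epsilon}\}$.*¹ *Run Algorithm 1 with $\alpha_0:=\min\{\frac{c\epsilon^2}{L},\frac{\epsilon}{2M}\}$. The number of $\perp$s is at most*

$$\frac{2n}{\alpha_0^2}=\frac{2n}{\epsilon^2}\max\Big\{\frac{L^2}{c^2\epsilon^2},\,4M^2\Big\}.$$

*With probability at least $1-\delta$, every prediction made satisfies $|\widehat y_t-f(\vec x_t)|\le\epsilon$.*

¹ In [10] the logarithm appears without the maximum, and the two agree when $n/(\delta\epsilon)\ge e$. Some positive floor is implicit there, since the threshold is undefined or negative when the logarithm is not positive. A different floor changes only the constants.

### 2.2 Proof of Theorem 2.1

Write $a_t:=\|\vec u_t\|$. Since $0\le\vec x_t^T\vec u_t\le1$, taking traces in the update gives $\operatorname{trace}(Q_t)-\operatorname{trace}(Q_{t+1})\ge a_t^2/2$. The trace starts at $n$ and stays positive, so

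$$\sum_t a_t^2\le 2n. \tag{4}$$

Each $\perp$ has $a_t\ge\alpha_0$, so there are at most $2n/\alpha_0^2$ of them.

By (4) again, the numbers $p_t:=\delta a_t^2/(2n)$ sum to at most $\delta$. We allow timestep $t$ to fail with probability $p_t$. Steps with $a_t=0$ have $\Delta_t=0$ and can be ignored. The noise weights in (3) are constants, and by (2),

$$\sum_{i<t}(\vec u_t^T\vec x_i)^2\le\vec u_t^TQ_t^{-1}\vec u_t=\vec u_t^T\vec x_t\le a_t. \tag{5}$$

Apply (1) with $v=a_t$ and $p=p_t$, and take a union bound. With probability at least $1-\delta$,

$$|\Delta_t|\le Ma_t+S\sqrt{2a_t\log\frac{4n}{\delta a_t^2}}\qquad\text{for all }t. \tag{6}$$

Now suppose that a prediction is made at time $t$. Then $Ma_t\le\epsilon/2$ and $b:=a_t/\epsilon^2\le c/L\le c$. Since $\log\frac{n}{\delta\epsilon^4}\le4L$ and $b\log(2/b)$ is increasing on $(0,1/2]$,

$$\frac{a_t}{\epsilon^2}\log\frac{4n}{\delta a_t^2}=b\log\frac{n}{\delta\epsilon^4}+2b\log\frac2b\le4c+2c\log\frac2c\le\frac1{8S^2}. \tag{7}$$

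So the second term of (6) is also at most $\epsilon/2$, and $|\Delta_t|\le\epsilon$. ∎

## 3 Application: A Test with Fewer Abstentions

Our treatment of the noise used two facts about $a_t$: it bounds the sum of the squared weights, and its squares sum to at most $2n$. By (5), both facts also hold for the smaller quantity $v_t:=\vec x_t^TQ_t\vec x_t$. We can therefore measure bias and noise separately, as in [9] and [4].

**Corollary 3.1** *In the setting of Theorem 2.1, let $\epsilon\le1$ and $\beta:=c\epsilon^2/L$. Change Algorithm 1 so that it predicts exactly when $a_t<\epsilon/(2M)$ and $v_t<\beta$. The accuracy guarantee still holds, and the number of $\perp$s is at most*

$$\frac{8nM^2}{\epsilon^2}+\frac{4n}{\beta}\log\frac4\beta=O\Big(\frac n{\epsilon^2}\max\{L^2,M^2\}\Big).$$

For accuracy, repeat Section 2.2 with $v_t$ in place of $a_t$ in $p_t$, in the second term of (6), and in (7).

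By (4), at most $8nM^2/\epsilon^2$ steps fail the first test. For the second test we use a standard determinant count (see [4] and [7, Chapter 19]). Start from $W=I$, and add $\vec x_t\vec x_t^T$ to $W$ whenever $v_t\ge\beta$. Just before such an addition, $W\preceq Q_t^{-1}$. The addition therefore multiplies $\det W$ by $1+\vec x_t^TW^{-1}\vec x_t\ge1+\beta$. After $m$ additions, the AM–GM inequality gives

$$(1+\beta)^m\le\det W\le(\operatorname{trace}(W)/n)^n\le(1+m/n)^n.$$

Put $r:=m/n$. Using $\log(1+\beta)\ge\beta/2$, and $\log s\le s-1$ at $s=\beta(1+r)/4$, we get

$$\beta r/2\le\log(1+r)\le\beta r/4+\log(4/\beta).$$

Hence $m\le(4n/\beta)\log(4/\beta)$. Finally, $\log(4/\beta)=O(L)$ because $\log(1/\epsilon)\le L$. ∎

## 4 Extensions and Their Limits

The general KWIK protocol allows inputs to depend on past observations, and it reveals a label only after a $\perp$. In contrast, Algorithm 1 as printed in [10] reads every label. The proof in [10] also treats the inputs as fixed: it applies Azuma's inequality with weights on $\eta_i$ that involve later inputs. Neither convention can be dropped, so no strength was lost by adopting them.

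**Proposition 4.1** *Fix $\epsilon,M,c>0$ and $\delta\in(0,1)$, and define $\alpha_0$ as in Theorem 2.1. Let $\theta^*=\vec0$, and let the $\eta_t$ be independent uniform signs. For all large $n$, some prediction can be made to err by more than $\epsilon$, with probability at least $1-8/n$, in each of these settings:*

*(a) inputs may depend on past observations;*

*(b) inputs are fixed, but the algorithm updates only after a $\perp$.*

For large $n$ we have $\alpha_0=c\epsilon^2/L\le1$. Present each standard basis vector $k:=\lfloor1/\alpha_0\rfloor$ times. The $j$th presentation of a vector has $a_t=1/j\ge\alpha_0$, so all these steps output $\perp$. Afterwards $Q=I/(k+1)$, and any unit vector presented next receives a prediction.

The coordinates of $\vec w$ are now independent sums of $k$ signs. Thus $\|\vec w\|^2$ has mean $nk$ and variance $2nk(k-1)$. By Chebyshev's inequality, $\|\vec w\|^2\ge nk/2$ with probability at least $1-8/n$. On this event, the error at the input $\vec w/\|\vec w\|$ is

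$$\frac{\|\vec w\|}{k+1}\ge\sqrt{\frac n{8k}}\ge\sqrt{\frac{n\alpha_0}{8}}=\epsilon\sqrt{\frac{cn}{8L}},$$

which exceeds $\epsilon$ for large $n$.

In (a), present this input next. In (b), continue with a fixed dense sequence of unit vectors. None of them causes an update, and one of them is close enough to $\vec w/\|\vec w\|$ to have error above $\epsilon$. ∎

## 5 Related Work

The closest argument is that of Walsh et al. [10, Section 2.2], and we know of no simpler earlier proof of their theorem. The error decomposition (3), the trace decrement behind (4), the weight bound (5) and the use of Azuma's inequality are theirs. From these ingredients, they proceed as follows:

1. They define thresholds $\alpha_0,\alpha_1,\ldots$ in terms of an auxiliary probability $\delta_1$.
2. They sort the timesteps into the ranges $(\alpha_{k+1},\alpha_k]$ and bound the number in each range.
3. They give each step in range $k$ failure probability $\delta_1/2^k$ and estimate the resulting infinite series.
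4. They solve an inequality involving $\delta_1\log^2(1/\delta_1)$ for $\delta_1$. The solution depends on $M$, so the resulting threshold still has to be reconciled with the stated one.

The choice $p_t=\delta a_t^2/(2n)$ removes the first three steps and reduces the fourth to the substitution (7). It also proves more, since (6) mentions neither $\epsilon$ nor $\alpha_0$ and so covers all accuracies on a single event.

Weighted union bounds are classical, and spending error probability according to accumulated information is familiar from sequential testing [5]. What we add is the observation that (4) supplies suitable weights here. Inequalities like (4) for other powers of $Q_t$ are studied in [3]. The confidence interval for a single fixed input is textbook material [7, Chapter 20].

Strehl and Littman [9] gave an earlier KWIK regression algorithm with $\tilde O(n^3/\epsilon^4)$ abstentions. Cesa-Bianchi, Gentile and Orabona [4] obtained $\tilde O(n/\epsilon^2)$ for a different learner. Unlike the learner of Corollary 3.1, theirs reads labels only when it abstains, but its bound grows with the logarithm of the horizon. Self-normalized confidence sets [1] allow adaptive inputs, at the price of a factor of order $\sqrt{n\log t}$ in the width. Neither of these last two results yields Theorem 2.1. It is known that adaptive designs carry a dimension-dependent cost [6; 7, Chapter 20], and Proposition 4.1 is an elementary instance of that cost for KWIK-LR.
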